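# A Short Proof of the Error Bound for Adaptive Sparse Singular Value Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ding, Chen, Zou and Zhang proposed the adaptive sparse singular value decomposition (ASSVD) for recovering a sparse low-rank matrix from white noise of unknown variance. Their main theorem bounds its Frobenius error by $n^{-1/2+\epsilon}$ plus the norm of the weak part of the signal. The existing proof rests on the anisotropic local Marchenko-Pastur law and on the asymptotics of singular values and vectors derived from it. We give a short proof that quotes only two classical facts: a moment inequality for quadratic forms, and the first-order bound on the norm of a random matrix. The argument takes place on the real axis above the noise spectrum, where the resolvent is positive definite. It also shows that overestimating the rank is harmless when the weak signals stay away from the detection threshold.

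**Keywords:** Matrix denoising, random matrix theory, sparse singular vectors, resolvent, Schur complement.

## 1. Introduction

Matrix denoising asks for an estimate of a deterministic $p\times n$ matrix $S$ from one observation

$$\tilde S=S+Z, \tag{1}$$

where $Z$ is noise. We work in the regime where, for a constant $\tau>0$,

$$\tau\le c_n:=p/n\le\tau^{-1}. \tag{2}$$

Here the singular vectors of $\tilde S$ are inconsistent, so shrinking its singular values [3, 4] leaves an error of constant order. One can do better when the singular vectors of $S$ are sparse. Yang, Ma and Buja [5] use iterative thresholding. Ding [2] selects the large entries of the leading singular vectors, refits on the selected block, subtracts the fit and repeats. The ASSVD of Ding, Chen, Zou and Zhang [1] adapts this procedure to unknown noise variance, with a plug-in estimate of the singular values of the kind used in [4].

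The main result of [1] is its Theorem 7, an error bound for ASSVD. The only proof we know is the one given there, which builds on [2]. It starts from the anisotropic local law [6], locates the outlying and the extreme non-outlying singular values, and computes the overlaps of singular vectors from an integral representation.

Two observations let us avoid these steps. First, ASSVD uses empirical traces and refits on the selected block, so the value of the overlaps never matters. It suffices to know that the resolvent of the noise is entrywise close to a diagonal matrix made of its own partial traces. Second, this is needed only at real points above the spectrum. There positivity bounds the resolvent entries, and no stability analysis of a self-consistent equation is required.

Several ingredients are borrowed. The transform $\psi$ and the eigenvector equation below come from Benaych-Georges and Nadakuditi [7]. Outliers are counted by inertia in Huang [8] and Shmalo [9], and are studied through resolvent entries outside the spectrum in [10]. Schur complements, continuity arguments and resolvent bounds on eigenvectors are standard in the theory of local laws [11, 12]. Positivity of the real resolvent also underlies barrier arguments such as [13].

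This paper makes the following contributions:

- We prove the bound of [1, Theorem 7] for every $\epsilon>0$, with any prescribed polynomial failure probability. No result of [1, 2, 6] is used.
- All deflation steps are handled deterministically, on a single event that depends only on $Z$.
- We treat the resampled rank estimate, which may exceed the number of strong signals, by showing that the surplus steps select nothing.

Section 2 states the assumptions and the algorithm. Section 3 proves the theorem, and Section 4 concludes. The one probabilistic lemma is proved in the Appendix.

## 2. Adaptive matrix denoising

### 2.1 Main assumptions

The entries of $Z$ are real and i.i.d., with

$$\mathbb Ez_{ij}=0,\qquad \mathbb Ez_{ij}^2=\sigma^2/n,\qquad \mathbb E|\sqrt n z_{ij}|^{k_0}\le\mu, \tag{3}$$

where $\sigma,\mu>0$ are constants and $k_0$ is a large constant. The signal has singular value decomposition

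$$S=\sum_{i=1}^r d_iu_iv_i^{\mathrm T},\qquad \bar d\ge d_1>\dots>d_r>0, \tag{4}$$

with $r$ and $\bar d$ fixed. We put $d_{r+1}=0$. The following are Assumptions 1 and 5 of [1].

**Assumption 1.** Conditions (2)–(4) hold, and each $u_i$ and $v_i$ has a bounded number of non-zero entries.

**Assumption 2.** There are $1\le r^+\le r$ and a constant $\kappa>0$ such that

$$d_i>\sigma c_n^{1/4}+\kappa\ \ (i\le r^+),\qquad d_i-d_{i+1}\ge\kappa\ \ (i<r^+),\qquad d_i<\sigma c_n^{1/4}\ \ (i>r^+).$$

The first $r^+$ signals are called strong and the others weak. The ratio $c_n$ need not converge, and the non-zero entries of $u_i,v_i$ may be arbitrarily small.

### 2.2 Adaptive sparse singular value decomposition (ASSVD)

Write $s_i(A)$ for the $i$-th largest singular value of $A$, with $s_i(A)=0$ beyond the rank. Let $\lambda_i=s_i(\tilde S)^2$. Given a rank estimate $q$, set

$$\hat m_1(t)=\frac1p\sum_{i=q+1}^{p}\frac1{t-\lambda_i},\qquad \hat m_2(t)=\frac1n\sum_{i=q+1}^{n}\frac1{t-\lambda_i}.$$

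Fix $0<\delta<1/2$ and let $\alpha=n^{-1/2+\delta}$.

**Algorithm 1 (ASSVD [1]).** Start from $\tilde S_1=\tilde S$. For $j=1,\dots,q$:

1. Compute the leading singular value $s$ and singular vectors $\tilde u,\tilde v$ of $\tilde S_j$.
2. Select $I_j=\{k:|\tilde u(k)|>\alpha\}$ and $J_j=\{k:|\tilde v(k)|>\alpha\}$. If either set is empty, the $j$-th term is zero and $\tilde S_{j+1}=\tilde S_j$.
3. Otherwise let $\hat u_j,\hat v_j$ be the leading singular vectors of the block $\tilde S_j[I_j,J_j]$, extended by zeros, and set
$$\hat d_j=\big(s^2\hat m_1(s^2)\hat m_2(s^2)\big)^{-1/2},\qquad \tilde S_{j+1}=\tilde S_j-\hat d_j\hat u_j\hat v_j^{\mathrm T}.$$

Return $\hat S_{assvd}=\sum_{j\le q}\hat d_j\hat u_j\hat v_j^{\mathrm T}$.

**Remark 3.** In [1] the selected entries are described as those $\gg p^{-1/2}$ or $\gg n^{-1/2}$, to be found by K-means. We use the threshold form of this rule, as in [2, (3.3)], where K-means is a finite-sample substitute for the threshold. Unconstrained 2-means would not do: even for the noiseless vector $(10,1,0,\dots,0)/\sqrt{101}$, it groups the second entry with the zeros. Also, the upper limit of the sum $\hat m_2$ is misprinted as $p$ in [1].

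### 2.3 Choice of parameter

For a cutoff $\varsigma$, the rank is estimated by

$$q=\max\{1\le i\le\sqrt n:\ \lambda_i/\lambda_{i+1}>1+\varsigma\},\qquad \max\emptyset=0. \tag{5}$$

The cutoff may be a small constant, or it may be *resampled* as in [1]. In the latter case one fixes $\beta\in(0,1)$ and simulates $p\times n$ Gaussian noise matrices $Z_k$. Then $\varsigma$ is the smallest number such that at least a fraction $\beta$ of the ratios $s_1(Z_k)^2/s_2(Z_k)^2$ are at most $1+\varsigma$.

**Remark 4.** The range printed in [1] is $i\le p\wedge n$, and some restriction of it is necessary. If $p>n$ and $\tilde S$ has full rank, then $\lambda_n/\lambda_{n+1}=\infty$, so $q=n$ and $\hat m_2$ is an empty sum. Note also that the proof in [1] works on the event $q=r^+$, whereas resampling is calibrated only to the fixed level $\beta$. We therefore treat the resampled cutoff separately.

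## 3. Theoretical properties

The estimator is equivariant under scaling, so in all proofs we take $\sigma=1$. We may also assume $\kappa\le\tau^{1/4}$. All $O(\cdot)$ and $o(1)$ bounds are deterministic and uniform, and $C$ denotes a constant independent of $n$. Write $c=c_n$ and

$$E=1+\sqrt c,\qquad K=\bar d+\tau^{-1/2}+3,\qquad \eta=n^{-1/2+\delta/2}=o(\alpha),$$

$$\theta(d)=\frac{(d^2+1)(d^2+c)}{d^2}=E^2+(d-c^{1/4})^2\Big(1+\frac{c^{1/4}}d\Big)^2. \tag{6}$$

### 3.1 Singular values and vectors of sparse perturbations

For a $p\times n$ matrix $A$ let

$$\mathcal H(A)=\begin{pmatrix}0&A\\A^{\mathrm T}&0\end{pmatrix}.$$

Its eigenvalues are $\pm s_i(A)$ and zeros. Stacking the leading singular vectors of $A$ gives a top eigenvector.

Let $W=\mathcal H(Z)$ and $x_0=\|Z\|+\eta\alpha$. For $x\in[x_0,K]$ define

$$G(x)=(x-W)^{-1},\qquad \rho(x)=\frac{\eta}{\sqrt{x-\|Z\|}}\le n^{-\delta/4}.$$

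The matrix $G$ decreases in $x$ and satisfies $G\succeq1/(2K)$. Let $g_1$ be the average of its first $p$ diagonal entries and $g_2$ the average of the last $n$. Put

$$\Pi=\operatorname{diag}(g_1\mathrm{Id}_p,\ g_2\mathrm{Id}_n),\qquad \psi=(g_1g_2)^{-1/2}.$$

Then $\psi$ increases in $x$, and for every $A$,

$$\Pi^{1/2}\mathcal H(A)\Pi^{1/2}=\mathcal H(A)/\psi. \tag{7}$$

The next lemma concerns only the noise. Its proof is in the Appendix.

**Lemma 5.** Let $D>0$, and let $k_0$ be large enough in terms of $\delta$ and $D$. For large $n$, the following hold with probability at least $1-n^{-D-1}$:

$$\max_{i,j}|z_{ij}|\le\eta,\qquad s_k(Z)=E+o(1)\quad(1\le k\le2\sqrt n), \tag{8}$$

and, for all $x\in[x_0,K]$,

$$g_1,g_2\asymp1,\qquad \max_{a,b}|G_{ab}-\Pi_{ab}|=O(\rho),\qquad \theta(\psi)=x^2+O(\rho). \tag{9}$$

From now on we work on this event. By (6), (8) and (9),

$$\psi(x_0)=c^{1/4}+o(1). \tag{10}$$

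Let $I$ be the union of the supports of the $u_i$, and $J$ that of the $v_i$. The set $T=I\cup(p+J)$ has bounded size. Call a matrix $M$ *admissible* if it vanishes outside $I\times J$ and $\|M\|\le\bar d+1$. It may depend on $Z$.

**Lemma 6.** Let $M$ be admissible, $i\le r+1$ and $s=s_i(Z+M)$.

(a) If $s_i(M)\ge c^{1/4}+\kappa/2$, then $s-\|Z\|\ge1/C$, $\ \psi(s)=s_i(M)+O(\eta)$ and $s^2=\theta(s_i(M))+O(\eta)$.

(b) If $s_i(M)\le c^{1/4}$, then $s\le E+o(1)$.

(c) If $\|M\|\le c^{1/4}-\kappa/2$, then all entries of the leading singular vectors of $Z+M$ are $o(\alpha)$.

**Proof.** Let $P=\mathcal H(M)$, and let $\phi_i(x)$ be the $i$-th largest eigenvalue of $G^{1/2}PG^{1/2}$. The non-zero eigenvalues of this matrix are those of $G_T^{1/2}P_TG_T^{1/2}$, where $G_T,P_T$ are the $T\times T$ submatrices. By (9), $G_T^{1/2}=\Pi_T^{1/2}+O(\rho)$. Hence (7) and Weyl's inequality give

$$\phi_i(x)=s_i(M)/\psi(x)+O(\rho(x)). \tag{11}$$

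The matrix $W+P-x$ is congruent to $G^{1/2}PG^{1/2}-1$. By Sylvester's law of inertia, $s-x$ has the same sign as $\phi_i(x)-1$. Since $s\le K$, it follows that

$$\psi(s)=s_i(M)+O(\rho(s))\qquad\text{whenever }s\ge x_0. \tag{12}$$

(a) By (10) and (11), $\phi_i(x_0)>1$, so $s>x_0$. By (9) and (12), $s^2=\theta(s_i(M))+O(\rho(s))$, which is at least $E^2+\kappa^2/4-o(1)$. Thus $s-\|Z\|\ge1/C$, and so $\rho(s)=O(\eta)$.

(b) We may assume $s\ge x_0$. Then $\psi(x_0)\le\psi(s)\le c^{1/4}+o(1)$ by (12). Hence $\psi(s)=c^{1/4}+o(1)$, and (9) gives $s=E+o(1)$.

(c) By (10) and (11), $\phi_1(x_0)\le1-1/C$. Equivalently, $x_0-W\preceq C(x_0-W-P)$. Let $\xi$ be the stacked leading singular vectors of $Z+M$. By the Cauchy–Schwarz inequality and (9),

$$\xi_a^2\le G_{aa}(x_0)\,\xi^{\mathrm T}(x_0-W)\xi\le C\big(x_0-\|Z+M\|\big). \tag{13}$$

The case $M=0$ shows that the leading singular vectors $u,v$ of $Z$ have entries $O(\sqrt{\eta\alpha})$. For general $M$ we therefore have

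$$\|Z+M\|\ge u^{\mathrm T}(Z+M)v\ge\|Z\|-C\eta\alpha.$$

Now (13) gives $\xi_a^2\le C\eta\alpha=o(\alpha^2)$. ∎

### 3.2 Convergence of the estimator $\hat S_{assvd}$

**Theorem 7.** Let $\epsilon,D>0$ and $0<\delta<\min\{\epsilon,1/2\}$. Suppose that Assumptions 1 and 2 hold, with $k_0$ large enough in terms of $\delta$ and $D$. Then for large $n$, with probability at least $1-n^{-D}$,

$$\big\|S-\hat S_{assvd}\big\|_F\le n^{-1/2+\epsilon}+\sqrt{\sum_{i=r^++1}^rd_i^2} \tag{14}$$

in each of the following cases.

(i) $q=r^+$.

(ii) $q$ is given by (5) with a fixed $\varsigma\in(0,\varsigma_0]$, where $\varsigma_0>0$ depends only on $\kappa/\sigma$ and $\tau$.

(iii) The weak signals, if any, satisfy $d_i\le\sigma c_n^{1/4}-\kappa$, and $q$ is either given by (5) with the resampled cutoff, or is any data-dependent integer in $[r^+,\sqrt n]$.

**Proof.** *Step 1: the rank.* Since $S$ has rank $r$, Weyl's inequalities give

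$$s_{i+r}(Z)\le s_i(\tilde S),\qquad s_{i+r}(\tilde S)\le s_i(Z). \tag{15}$$

Combining these with (8) and with Lemma 6(a), (b) for $M=S$, we get

$$\lambda_{r^+}\ge E^2+\kappa^2-o(1),\qquad \lambda_i=E^2+o(1)\quad(r^+<i\le\sqrt n+1). \tag{16}$$

Put $\varsigma_0=\frac12\kappa^2(1+\tau^{-1/2})^{-2}$. By (16), every cutoff $\varsigma\le\varsigma_0$ gives $q\ge r^+$, and a fixed positive one gives $q=r^+$.

By Lemma 5 for Gaussian noise, each simulated ratio exceeds $1+\varsigma_0$ with probability at most $n^{-D-1}$. By Markov's inequality, the resampled cutoff exceeds $\varsigma_0$ with probability at most $n^{-D-1}/(1-\beta)$. Discarding this event, we have $r^+\le q\le\sqrt n$ in all cases. The rest of the proof is deterministic.

Let $S_j=\sum_{i\ge j}d_iu_iv_i^{\mathrm T}$. We show by induction that, for $1\le j\le r^++1$,

$$\tilde S_j=Z+M_j,\qquad M_j\text{ is admissible},\qquad \|M_j-S_j\|_F=O(\alpha). \tag{17}$$

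This is clear for $j=1$. Assume it for some $j\le r^+$, and note that $d_j-d_{j+1}\ge\kappa$. Let $s,\tilde u,\tilde v$ be as in Algorithm 1, and evaluate $G,\Pi,g_1,g_2,\psi$ at $s$. Lemma 6(a) gives

$$s-\|Z\|\ge1/C,\qquad \rho(s)=O(\eta),\qquad \psi=d_j+O(\alpha).$$

*Step 2: the singular value.* The diagonal blocks of $G$ are $s(s^2-ZZ^{\mathrm T})^{-1}$ and $s(s^2-Z^{\mathrm T}Z)^{-1}$. So, with $f(\lambda)=s/(s^2-\lambda)$,

$$g_1=\frac1p\sum_{i=1}^pf\big(s_i(Z)^2\big),\qquad s\,\hat m_1(s^2)=\frac1p\sum_{i=q+1}^pf(\lambda_i).$$

By (8) and (16), all the arguments lie in $[0,E^2+o(1)]$, where $f$ is bounded and increasing. By (15), the two expressions differ by $O((q+r)/n)=O(\eta)$. Likewise $s\,\hat m_2(s^2)=g_2+O(\eta)$. Hence

$$\hat d_j=\psi+O(\eta)=d_j+O(\alpha).$$

*Step 3: the support.* Let $\xi=(\tilde u,\tilde v)$, $y=(u_j,v_j)$ and $P=\mathcal H(M_j)$. The equation $(W+P)\xi=s\xi$ reads $\xi=GP\xi$. The vector $P\xi$ is bounded and supported on $T$, so (9) gives

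$$\|\xi-\Pi P\xi\|_\infty=O(\eta). \tag{18}$$

Outside $T$ the entries of $\xi$ are thus $O(\eta)=o(\alpha)$, and none is selected.

Let $\xi_T$ be $\xi$ with those entries set to zero, and let $\zeta=\Pi^{-1/2}\xi_T$. Since $\sqrt2=\|GP\xi_T\|\le C\|\xi_T\|$, we have $\|\zeta\|\asymp1$. By (7) and (18), $P\zeta=\psi\zeta+O(\eta)$, and therefore

$$(\mathcal H(S_j)-d_j)\zeta=O(\alpha).$$

The top eigenvalue $d_j$ of $\mathcal H(S_j)$ has eigenvector $y$ and gap at least $\kappa$. So $\zeta=ty+O(\alpha)$ with $|t|\asymp1$. In particular $|y_a|\le C|\xi_a|+C\alpha$ for every $a$, so $y_a=O(\alpha)$ at every unselected coordinate. If $Q$ is the projection onto the selected coordinates, then

$$\|y-Qy\|=O(\alpha). \tag{19}$$

This also shows that $I_j$ and $J_j$ are non-empty.

*Step 4: the refit.* The vector $\hat y=(\hat u_j,\hat v_j)$ is a top eigenvector of $B=Q(W+P)Q$. The selected coordinates lie in $T$, so (8) and (17) give

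$$B=Q\mathcal H(S_j)Q+O(\alpha).$$

By (19), $(B-d_j)y=O(\alpha)$. Deleting rows and columns cannot increase singular values, so the second eigenvalue of $B$ is at most $d_{j+1}+O(\alpha)\le d_j-\kappa/2$. The component of $y$ orthogonal to $\hat y$ is therefore $O(\alpha)$. The two vectors have the same norm, so $\hat y=\pm y+O(\alpha)$.

Together with Step 2, this gives

$$\|\hat d_j\hat u_j\hat v_j^{\mathrm T}-d_ju_jv_j^{\mathrm T}\|_F=O(\alpha).$$

Both matrices vanish outside $I\times J$, so (17) holds for $j+1$.

*Step 5: conclusion.* If $q>r^+$, we are in case (iii), and $\|M_{r^++1}\|\le c^{1/4}-\kappa/2$ by (17). By Lemma 6(c), the next iteration selects nothing and leaves the matrix unchanged. The same then holds for all later iterations.

In every case, therefore,

$$S-\hat S_{assvd}=M_{r^++1}=S_{r^++1}+O(\alpha)$$

in Frobenius norm. Since $\alpha=o(n^{-1/2+\epsilon})$, this proves (14). ∎

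## 4. Conclusions and discussions

The error bound for ASSVD follows from one estimate for a positive definite resolvent and from perturbation theory in bounded dimension. The overlap formulas and the $n^{-2/3}$ edge estimates of [1, Theorem 6] are not needed, and we have not reproved them. The outlier locations in that theorem are recovered in Lemma 6(a).

Cases (i) and (ii) of Theorem 7 use only the assumptions of [1]. They cover the situation $q=r^+$ on which the proof there is based. Case (iii) goes beyond that proof, and its extra condition is automatic when all signals are strong, or when $c_n$ and the $d_i$ do not depend on $n$. We make no claim when the rank is overestimated and, at the same time, a weak signal tends to the detection threshold.

## Appendix

We state the two classical facts and then prove Lemma 5. In both facts, $X$ has i.i.d. real entries of mean zero and variance one, whose law may depend on $n$.

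**Fact A** ([14, Lemma 2.7]). If $X$ is a vector, $A$ is a deterministic matrix and $k\ge2$, then

$$\mathbb E|X^{\mathrm T}AX-\operatorname{tr}A|^k\le C_k\,\mathbb E|X_1|^{2k}\,\|A\|_F^k.$$

**Fact B** ([15]; see [16, Theorem 5.9] for this form). Let $X$ be $p\times n$ with $p/n\to\gamma\in(0,\infty)$. Suppose that its entries have bounded fourth moment and are bounded in absolute value by $o(\sqrt n)$. Then for all $t,\ell>0$,

$$\mathbb P\big(\|X\|/\sqrt n>1+\sqrt\gamma+t\big)=o(n^{-\ell}).$$

**Proof of Lemma 5.** *Step 1: the event.* For large $k_0$, each estimate in this step fails with probability $O(n^{-D-2})$.

Markov's inequality gives $\max|z_{ij}|\le\eta$. Truncating $\sqrt nz_{ij}$ at $\sqrt n\eta=n^{\delta/2}$ changes its mean by $O(1/n)$ and its variance by $o(1)$. Apply Fact B to the restandardized entries, along subsequences on which $c_n$ converges, and let $t\to0$ slowly. This gives

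$$\|Z\|\le E+o(1). \tag{20}$$

Split the indices into two classes, $a\le p$ and $a>p$. Let $\operatorname{tr}_a$ denote the sum of the diagonal entries over the class not containing $a$. Let $W^{(a)}$ be $W$ with row and column $a$ removed, and let $G^{(a)}=(x-W^{(a)})^{-1}$, extended by zeros. The $a$-th column $h_a$ of $W$ consists of zeros and one row or column of $Z$. It is independent of $W^{(a)}$.

Condition on $W^{(a)}$, and apply Fact A and Markov's inequality to $G^{(a)}$ and to each $G^{(a)}e_be_b^{\mathrm T}G^{(a)}$. Since $\|G^{(a)}\|_F\le\sqrt{p+n}\,\max_b\|G^{(a)}e_b\|$, we obtain

$$\Big|h_a^{\mathrm T}G^{(a)}h_a-\frac1n\operatorname{tr}_aG^{(a)}\Big|+\max_b\big|(G^{(a)}h_a)_b\big|\le C\eta\max_b\|G^{(a)}e_b\|. \tag{21}$$

By a union bound, (21) holds for all $a$ and all $x$ in an $n^{-5}$-net of $[\|W^{(a)}\|+1/n,K]$. Given (20), both sides are $O(n^2)$-Lipschitz on this interval, and the right side is at least a constant times $\eta$. After enlarging $C$, (21) thus holds on the whole interval, which contains $[x_0,K]$. The remaining steps are deterministic.

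*Step 2: the entries of $G$.* Block inversion gives

$$\frac1{G_{aa}}=x-h_a^{\mathrm T}G^{(a)}h_a,\qquad G_{ab}=G_{aa}(G^{(a)}h_a)_b\ \ (b\ne a),\qquad G-G^{(a)}=\frac{Ge_ae_a^{\mathrm T}G}{G_{aa}}.$$

Let $\Delta=x-\|Z\|$ and $\Gamma(x)=\max_aG_{aa}$. The last identity shows that $0\preceq G^{(a)}\preceq G\preceq1/\Delta$ and that $G-G^{(a)}$ has rank one. Consequently

$$\|G^{(a)}e_b\|^2\le\frac{G^{(a)}_{bb}}\Delta\le\frac\Gamma\Delta,\qquad 0\le\frac1n\operatorname{tr}_a(G-G^{(a)})\le\frac1{n\Delta}\le\rho^2.$$

Suppose that $\Gamma(x)\le2K/\tau$. Then the right side of (21) is $O(\rho)$. So $G_{ab}=O(\rho)$ for $a\neq b$, and

$$\frac1{G_{aa}}=\begin{cases}x-g_2+O(\rho),&a\le p,\\ x-cg_1+O(\rho),&a>p.\end{cases} \tag{22}$$

Two diagonal entries in the same class therefore differ by $O(\Gamma^2\rho)=O(\rho)$. Hence $G-\Pi=O(\rho)$ entrywise.

The left side of (22) is positive, so $g_2$ and $cg_1$ are at most $K+o(1)$. We have shown that

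$$\Gamma(x)\le2K/\tau\quad\Longrightarrow\quad\Gamma(x)\le K/\tau+o(1).$$

Since $\Gamma$ is continuous and $\Gamma(K)\le1$, the hypothesis holds on all of $[x_0,K]$. Together with $G\succeq1/(2K)$, this proves the first two claims of (9).

*Step 3: the equation for $\psi$.* From (22),

$$xg_1=1+g_1g_2+O(\rho),\qquad xg_2=1+cg_1g_2+O(\rho).$$

Multiplying these and dividing by $g_1g_2=\psi^{-2}$ gives $x^2=\theta(\psi)+O(\rho)$, which completes (9). Since $\theta\ge E^2$, taking $x=x_0$ and using (20) gives $\|Z\|=E+o(1)$.

*Step 4: the leading singular values.* Fix $t\in(0,1)$ and suppose that $s_k(Z)\le\|Z\|-t$ for $k=\lfloor2\sqrt n\rfloor$. Let $x_1=\|Z\|+n^{-1/4}\ge x_0$. On $[x_1,K]$,

$$\frac1n\operatorname{tr}G^2\le2+(1+c)t^{-2}.$$

Since $G'=-G^2$, this gives $|\psi'|\le Ct^{-2}$ there. Also $\psi(x_1)=c^{1/4}+o(1)$, by (6) and (9). For fixed $w\in(0,1)$, the same two formulas yield

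$$2w-o(1)\le\theta\big(\psi(x_1+w)\big)-E^2\le Cw^2t^{-4}+o(1).$$

This is false when $w$ is small in terms of $t$ and $n$ is large. Hence $s_k(Z)=\|Z\|-o(1)$, which completes (8). ∎
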